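# Reduced Cost Fixing with Subadditive Functions: Thresholds and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Reduced costs are the standard tool for shrinking an integer program (IP) with many columns. A dual vector of the LP relaxation bounds from below the cost of every solution that uses a given column. The column is discarded when this bound reaches a known upper bound. Different dual vectors discard different columns, so the test is often repeated with several of them.

Klabjan (2002) carries this technique over to the subadditive dual of Johnson (1973). Throughout we consider a feasible IP

$$z=\min\{cx: x\in X\},\qquad X=\{x\in\mathbb Z^n_+: Ax=b\},$$

where $A=(a_1,\dots,a_n)$ is a nonnegative integer matrix with $m$ rows and no zero column, and $b\ne0$. The set $X$ is finite.

**Definition 1.** *A dual function is a function $F:\mathbb Z^m_+\to\mathbb R$ with $F(y+y')\le F(y)+F(y')$ for all $y,y'$ and $F(a_i)\le c_i$ for all $i$. It is an optimal subadditive function (OSF) if $F(b)=z$. Given an upper bound $\bar z>z$, the function $F$ fixes column $i$ if*

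$$c_i-F(a_i)\ \ge\ \bar z-F(b).\tag{1}$$

Rule (1) is the extended reduced cost fixing of Klabjan (2002, Theorem 3), whose algorithm applies it repeatedly. For a single column the rule cannot be improved. If all solutions are binary, then every column that lies in no solution cheaper than $\bar z$ is fixed by some dual function. This paper asks how many functions it takes to fix all such columns. We also ask whether fewer suffice for the columns that pass the test by a wide margin.

**Definition 2.** *Let $\gamma=\bar z-z$ and $\rho\ge1$. A column is $\rho$-fixable if some dual function of the original IP fixes it with respect to the weaker bound $z+\rho\gamma$. A round chooses any dual function of the current IP and deletes the columns that it fixes with respect to $\bar z$. For a positive integer $\beta$, let $t(m,\beta,\rho)$ be the number of rounds needed to delete all $\rho$-fixable columns, in the worst case over all $\bar z$ and all IPs with $m$ rows and $b\le\beta\mathbf 1$.*

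The choice of good LP dual vectors for fixing is studied by Bajgiran et al. (2017), de Lima et al. (2023), and Yamagishi et al. (2026). The closest work is that of Claus et al. (2020, 2022), who bound the number of LP dual vectors for ideal formulations of assignment type. Klabjan's generator functions are extended to wider classes of problems by Klabjan (2007), Cheung and Moazzez (2016), and Angulo et al. (2024). We know of no earlier bounds on the number of subadditive functions needed for fixing.

We show that this number has two abrupt thresholds. Let $\nu=m\log(\beta+1)$, where logarithms are binary.

- If $\rho\ge\nu$, then one OSF fixes all $\rho$-fixable columns. If $\rho\ge\beta$, then $m$ OSFs do.
- If $\nu$ is large, $\rho<\beta$, and $\rho\le\nu\,2^{-11\sqrt{\log\nu}}=\nu^{1-o(1)}$, then $t(m,\beta,\rho)=(1+\beta/\rho)^{\Theta(m)}$.

For example, let $\beta\geq 2$ be fixed. Then margin $\beta$ takes at most $m$ rounds, and any smaller margin can take $2^{m-o(m)}$. For an equality knapsack with right-hand side $\beta$, one function handles margin $\log(\beta+1)$, while margin $(\log\beta)^{0.99}$ can take $\beta^{1/6-o(1)}$ functions. The lower bounds use no complexity assumption. They hold for arbitrary dual functions, however hard these are to encode or evaluate.

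In Section 2 we state the results precisely and prove the upper bounds. There we also treat set partitioning, where $m$ dual functions always suffice but exponentially many generator functions can be necessary. Section 3 contains the main construction, which is a result on sums of integer vectors. In Section 4 we turn it into IPs. We first recall the earlier argument on which our upper bounds build.

### Exact Reduced Costs for Ideal Formulations

The exact reduced cost of a binary variable is the increase of the optimal value when the variable is forced to 1. Claus et al. (2022) take a set of variables no two of which occur in the same solution, and lower the cost of each by its exact reduced cost. The optimal value does not change. For an ideal formulation, an optimal dual vector of the modified LP therefore displays all of these exact reduced costs at once. One dual vector per assignment row suffices, and this bound is sharp.

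We use the same device of lowering costs. Our lower bound shows that the resulting linear count depends on the right-hand side being 1. With right-hand side $2\cdot\mathbf 1$ it can already be exponential.

## 2 The Number of Rounds

We write $x(T)=\sum_{i\in T}x_i$. The following lemma describes what one round can do.

**Lemma 1.** *Some dual function fixes all columns of a set $T$ if and only if*

$$\gamma\,x(T)\le cx-z\qquad\text{for all }x\in X.\tag{2}$$

*In this case an OSF does so.*

*Proof.* Let $F$ fix $T$ and let $x\in X$. Subadditivity gives $F(b)\le\sum_iF(a_i)x_i$. Hence $\delta=z-F(b)\ge0$ and

$$(\gamma+\delta)\,x(T)\le\sum_i(c_i-F(a_i))x_i\le cx-z+\delta.$$

This implies (2) if $x(T)\ge1$. If $x(T)=0$, then (2) is trivial.

Conversely, assume (2), and obtain $c'$ from $c$ by subtracting $\gamma$ on $T$. Then $\min_{x\in X}c'x=z$. Define

$$F(y)=\min\{c'x+M\,\mathbf 1(y-Ax): Ax\le y,\ x\in\mathbb Z^n_+\}.$$

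Adding minimizers shows that $F$ is subadditive, and $x=e_i$ shows that $F(a_i)\le c'_i$. Only finitely many $x$ satisfy $Ax\le b$, so $F(b)=z$ for large $M$. This $F$ fixes $T$. ∎

In particular, column $i$ is $\rho$-fixable if and only if $\rho\gamma x_i\le cx-z$ on $X$. Also, no round deletes a column of an optimal solution. Thus $z$ never changes, and Lemma 1 applies in every round to the solutions whose columns are still present.

In the next two theorems we put

$$k=\lfloor\rho\rfloor+1,\qquad L=1+\lfloor\beta/k\rfloor .$$

Note that $L\ge2$ exactly when $\rho<\beta$.

**Theorem 1 (Upper bounds).**

*(a) If $\rho\ge\nu$, then $t(m,\beta,\rho)=1$. When $\beta+1$ is a power of 2, the converse also holds.*

*(b) We have $t(m,\beta,\rho)\le L^m+m-1$. In particular, $t(m,\beta,\rho)\le m$ if $\rho\ge\beta$.*

*Proof.* Call a set $T$ of $\rho$-fixable columns *thin* if every vertex of $\operatorname{conv}X$ has at most $\rho$ positive entries in $T$. For a thin set, every vertex satisfies

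$$\gamma x(T)\le\rho\gamma\max_{i\in T}x_i\le cx-z.$$

So (2) holds, and one OSF fixes $T$.

Let $x$ be a vertex. Distinct subsets $I,I'$ of its support have distinct column sums, since otherwise both vectors $x\pm(\mathbf 1_I-\mathbf 1_{I'})$ would lie in $X$. This is the argument of Eisenbrand and Shmonin (2006). All these sums lie in $\{0,\dots,\beta\}^m$, so the support has at most $\nu$ elements. This proves the first claim of (a).

For (b), note that $kL>\beta$. A solution therefore uses at most $k-1\le\rho$ columns whose entry in a given row is at least $L$. This covers by $m$ thin sets all $\rho$-fixable columns with such an entry. Each remaining column is a copy of one of $L^m-1$ vectors. A vertex uses at most one copy of each vector, so $L^m-1$ further thin sets suffice.

For the converse in (a), let $\beta+1=2^s$, $b=\beta\mathbf 1$ and $\rho<\nu=ms$. Take the set $T$ of the $\nu$ columns $2^je_i$ with $0\le j<s$, each of cost $\nu$. Add the column $b$ with cost $\nu^2-1$.

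A solution within $T$ uses $\nu+e$ columns counted with multiplicity, where $e\ge0$, and $e=0$ only for the binary expansion. Hence $z=\nu^2-1$, and such a solution costs $z+1+\nu e$. Its entries equal 1 if $e=0$, and are at most $\nu+e\le1+\nu e$ otherwise. With $\gamma=1/\rho$, all columns of $T$ are thus $\rho$-fixable. The binary expansion violates (2). ∎

Part (b) spends a separate function on every column with small entries. Our main result says that little more can be done.

**Theorem 2 (Lower bound).** *For every $\varepsilon>0$ there is a $\nu_0$ with the following property. If $\nu\ge\nu_0$, $\rho<\beta$, and $1\le\rho\le\nu\,2^{-11\sqrt{\log\nu}}$, then*

$$t(m,\beta,\rho)\ \ge\ \max\left\{L^{(1/6-\varepsilon)m},\ 2^{(1-\varepsilon)m}\right\}.$$

*This many rounds are needed for an IP with $b=\beta\mathbf 1$ and costs in $\{0,1\}$, all of whose solutions are binary.*

The proof occupies Sections 3 and 4. The cases $L=2$ and $m=1$ of the two theorems give the following.

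**Corollary 1.**

*(a) Let $m\to\infty$ and $2\le\beta\le m\,2^{-11\sqrt{\log m}}$. Then $t(m,\beta,\beta)\le m$, whereas $\log t(m,\beta,\rho)=(1+o(1))m$ for $\beta/2\le\rho<\beta$.*

*(b) Let $\beta\to\infty$ and fix $0<\delta<1$. Then $t(1,\beta,\log(\beta+1))=1$, whereas $t(1,\beta,\rho)\ge\beta^{1/6-o(1)}$ for $1\le\rho\le(\log\beta)^{1-\delta}$.*

For LP dual vectors a margin helps much more. Suppose that the LP relaxation has value $z$, that $\rho>1$, and that each column in question has reduced cost at least $\rho\gamma$ under some optimal dual vector $y_i$. Let $C$ be the convex hull of the $y_i$. Every vector in $y_i/\rho+(1-1/\rho)C$ fixes column $i$, and this set has at least a fraction $(1-1/\rho)^m$ of the volume of $C$. By random sampling, at most $1+(1-1/\rho)^{-m}\ln n$ vectors fix all of these columns. For $\rho=\sqrt m$ this is $2^{O(\sqrt m)}\log n$. In contrast, the bound $2^{(1-\varepsilon)m}$ of Theorem 2 does not decay over its whole range of $\rho$.

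We derive lower bounds from IPs of the following form.

**Lemma 2.** *Let $1\le\rho<k$. Suppose that $z=0$, that the columns of a set $D$ have cost 1, and that every other column has cost 0 and occurs in an optimal solution. Suppose also that every solution is binary and uses either 0 or $k$ columns of $D$. Put $\bar z=k/\rho$. Then every column of $D$ is $\rho$-fixable. Moreover, no single round deletes $k$ columns of $D$ that occur together in a solution of the original IP.*

*Proof.* For $i\in D$ and $x\in X$ we have $\rho\gamma x_i=kx_i\le cx$, which is the first claim. Columns outside $D$ are never deleted. So if one round deletes the $k$ columns of $D$ used by a solution, then all columns of this solution are present when the round starts. Now (2) gives $\gamma k\le k$, although $\gamma>1$. ∎

### 2.1 Set Partitioning and Generator Functions

For set partitioning we have $\beta=1$, and the number of rounds decreases gradually with the margin.

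**Proposition 1.** $\lceil(m-1)/\lfloor\rho\rfloor\rceil\le t(m,1,\rho)\le\lceil m/\lfloor\rho\rfloor\rceil$.

*Proof.* Split the rows into groups of size at most $\lfloor\rho\rfloor$. The $\rho$-fixable columns that meet one group form a thin set.

For the lower bound we may assume $k=\lfloor\rho\rfloor+1\le m-1$. Take $D=\{e_1,\dots,e_{m-1}\}$. For every $k$-subset $K$ of the first $m-1$ rows, add the columns $\mathbf 1_K$ and $\mathbf 1-\mathbf 1_K$. The last row forces exactly one column $\mathbf 1-\mathbf 1_K$, which is completed by $\mathbf 1_K$ or by $k$ unit vectors. By Lemma 2 a round deletes at most $k-1$ columns of $D$. ∎

Klabjan's generator function for $\alpha\in\mathbb R^m$ can be written as

$$F_\alpha(y)=\min\{cx+\alpha(y-Ax): Ax\le y,\ x\in\mathbb Z^n_+\}.$$

These functions attain $z$, but they can be far weaker than general OSFs for fixing.

**Theorem 3.** *For every even $m$ and every $\rho\ge1$ there are a set partitioning problem with $m$ rows and a bound $\bar z$ with the following property. Two rounds can delete all $\rho$-fixable columns. If each round uses a generator function of the current columns with their original costs, then at least $\binom{m}{m/2}/(4m)$ rounds are needed.*

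*Proof.* Let $a_1,a_2,\dots$ be the $\frac12\binom m{m/2}$ binary vectors with $m/2$ ones and first entry 1. Let $R=2(m+1)!$. Give $a_i$ the cost $c_i=R^i$, give $\mathbf 1-a_i$ the cost $1-R^i$, and add the column $\mathbf 1$ with cost 0. The solutions are the column $\mathbf 1$ and the complementary pairs, each of which costs 1. For $\bar z=1/\rho$ all columns except $\mathbf 1$ are $\rho$-fixable. The $a_i$ form a thin set, and so do their complements.

Consider a round that uses $F_\alpha$. Call a pair intact if both of its columns are present. Put $\mu=-F_\alpha(\mathbf 1)\ge0$ and $w_i=c_i-\alpha a_i$. For an intact pair, the column $\mathbf 1-a_i$ shows that $-\mu\le1-w_i$. No other column fits into $a_i$, so $c_i-F_\alpha(a_i)=\max\{0,w_i\}$. Hence if $a_i$ belongs to an intact pair and is fixed, then $\mu<w_i\le\mu+1$.

Suppose that this happens for $m+1$ indices. By Cramer's rule their columns satisfy a nontrivial relation $\sum\lambda_ia_i=0$ with integers $|\lambda_i|\le m!$. Summing the rows gives $\sum\lambda_i=0$. Therefore

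$$\Big|\sum\lambda_iR^i\Big|=\Big|\sum\lambda_i(w_i-\mu)\Big|\le(m+1)!.$$

The largest index with $\lambda_i\ne0$ shows that the left side is at least $R-m\cdot m!>(m+1)!$, a contradiction. The same argument applies to the complements. So a round breaks at most $2m$ intact pairs. ∎

The function in the proof of Lemma 1 is a generator function for lowered costs. Changing the costs is thus essential, and varying $\alpha$ alone cannot replace it.

## 3 Construction of the Columns

Lemma 2 calls for many vectors, any sizable subset of which contains $k$ that occur together in a solution. The difficulty is that no solution may use a vector twice.

**Definition 3.** *A $k$-element subset $K$ of $D\subseteq\mathbb Z^r$ is repetition-free if in every representation $\sum_{u\in K}u=u_1+\dots+u_k$ with $u_1,\dots,u_k\in D$ the summands are distinct.*

**Theorem 4.** *For every $\varepsilon>0$ there is an $r_0$ such that the following holds for all integers $r\ge r_0$, $L\ge2$ and $2\le k\le r\,2^{-10\sqrt{\log r}}$. Let $\kappa=1$ if $L=2$ and $\kappa=6$ otherwise. There is a set $D\subseteq\{0,\dots,L-1\}^r$ with $|D|\ge L^{(1/\kappa-\varepsilon)r}$ such that every subset of $D$ with more than $L^{\varepsilon r}$ elements contains a $k$-set that is repetition-free in $D$.*

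Sums with a unique representation cannot give this result. There are at most $(kL)^r$ sums, so a random subset of density about $(kL)^{-r/k}$ would avoid all such representations. Our sums control their summands only inside a small window of coordinates and leave them free elsewhere.

After defining $D$ we proceed in three stages. In stage 1 we show that a star-shaped configuration inside a window is repetition-free. In stage 2 we show that if such stars are absent, then most letters of a window are nearly determined by the other letters. In stage 3 we use the overlaps of the windows to conclude that a set without stars is small.

### 3.1 Words and Windows

Let $d$ be the largest integer with $2^{d^2+2d}\le r$, and let $q=2^{d^2}$. We may assume $d\ge3$. Since $d\le\sqrt{\log r}$,

$$4^dq\le r<2^{4d+3}q,\qquad k\le2^{-10d}r\le2^{-5d}q.$$

The elements of $V=\{1,\dots,2^d\}^d$ are called *sites*, and $|V|=q$. Following Behrend (1946), let $P\subseteq V$ be a largest set of points with a common Euclidean norm. There are at most $d4^d$ possible norms, so $|P|\ge q/(d4^d)\ge2q/8^d$.

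For $j\in J=V-P$ define the *window* $W_j=(j+P)\cap V$. We have

$$|J|\le2^dq\le2^{-d}r,\qquad \frac{2k|J|}{|P|}\le2^{-d}q.\tag{3}$$

Let $h=\lfloor(r-|J|)/(\kappa q)\rfloor$, so that $qh\ge(1/\kappa-2^{-d}-4^{-d})r>0$. A *letter* is an element of $Y=\{0,\dots,L-1\}^h$, and its $h$ entries are its *digits*. A *word* is an element of $Y^V$. The elements of $Y^{W_j}$ are the *patterns* on $W_j$. In stage 2 we choose a coloring $\chi_j:Y^{W_j}\to\{0,1\}$ for every $j$.

We encode a word $w$ by a vector $\phi(w)\in\{0,\dots,L-1\}^r$ with the following coordinates.

1. For each of the $qh$ digits $\eta$ of $w$, we record $\eta$. If $L>2$, we also record the base $L$ expansions of $\eta^2$ and $\eta^3$, in two and three coordinates respectively.
2. For each $j\in J$, we record the color $\chi_j(w|_{W_j})$.

This uses $\kappa qh+|J|\le r$ coordinates, and the others are set to 0. Let $D=\phi(Y^V)$. The map $\phi$ is injective, so $|D|=L^{qh}$, which is large enough once $d$ is large.

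Note that $\eta$, $\eta^2$ and $\eta^3$ are linear functions of $\phi(w)$. For $L=2$ this holds because the three numbers are equal.

### 3.2 Stage 1: Obtaining Repetition-Free Sets from Stars

**Lemma 3.** *Let $y$ be a pattern on $W_j$ and let $w^1,\dots,w^k$ be words. Suppose that each $w^i|_{W_j}$ differs from $y$ at exactly one site, that these $k$ sites are distinct, and that no $w^i|_{W_j}$ has the color of $y$. Then $\{\phi(w^1),\dots,\phi(w^k)\}$ is repetition-free.*

*Proof.* Let $\sum_{i=1}^k\phi(\tilde w^i)=\sum_{i=1}^k\phi(w^i)$. The coordinate of $\chi_j$ in this sum is 0 or $k$. Hence no $\tilde w^i|_{W_j}$ has the color of $y$. So every $\tilde w^i$ differs from $y$ in some digit position of the window.

We claim that in each digit position of the window at most one $\tilde w^i$ differs from $y$. Fix a position, and let $\eta$ be the digit of $y$ there. Among the words $w^i$, one has a digit $\eta+\theta$, possibly with $\theta=0$, and all others have the digit $\eta$. Let $\eta+\theta_i$ be the digit of $\tilde w^i$. The two lists of digits have the same power sums of degrees 0 to 3. Thus

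$$\sum_i\theta_i^2=\theta^2,\qquad\sum_i\theta_i^3=\theta^3.$$

If two of the $\theta_i$ were nonzero, then $|\theta_i|<|\theta|$ would hold for all $i$. This would give $|\sum\theta_i^3|<|\theta|\sum\theta_i^2=|\theta|^3$, which proves the claim.

Two equal words $\tilde w^i$ would differ from $y$ in a common position. So the words are distinct. ∎

### 3.3 Stage 2: Choosing the Colorings

Fix a window $W=W_j$. A *line* in direction $v\in W$ is a set of $|Y|$ patterns that agree outside the site $v$. A pattern $y$ is a *center* of $S\subseteq Y^W$ if at least $k$ lines through $y$ meet $S\setminus\{y\}$. A center need not belong to $S$. Let $C(S)$ be the set of centers of $S$, and note that $C(S')\subseteq C(S)$ for $S'\subseteq S$. Put

$$\lambda=\lceil q\log|Y|\rceil+2,\qquad \ell=4\lambda.$$

**Lemma 4.** *There is a coloring $\chi_j$ with the following property. Let $S\subseteq Y^W$ be any set whose centers all have the same color. Then every line can be assigned a list of at most $\ell$ patterns, so that each $y\in S$ is missing from the lists of fewer than $2k$ of the lines through $y$.*

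The proof uses two known ideas. We take a union bound over small samples instead of over all sets, in the spirit of Kleitman and Winston (1982). The lists are list orientations, as used in learning theory by Charikar and Pabbaraju (2023).

*Proof.* Color the patterns independently and uniformly at random. There are at most $|Y|^{qs}\le2^{(\lambda-2)s}$ sets $S_0\subseteq Y^W$ of size $s$. If such a set has at least $\lambda s$ centers, then they all receive the same color with probability at most $2^{1-\lambda s}$. Since $\sum_{s\ge1}2\cdot4^{-s}<1$, we can fix a coloring for which

$$S_0\ne\emptyset\ \text{ and }\ |C(S_0)|\ge\lambda|S_0|\quad\Longrightarrow\quad C(S_0)\text{ contains both colors.}\tag{4}$$

Let $S$ be as in the statement, and let $\emptyset\ne S'\subseteq S$. Call a line *heavy* if it contains more than $\ell$ patterns of $S'$. We claim that some $y\in S'$ lies on fewer than $2k$ heavy lines.

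Suppose not. Form $S_0$ by keeping each pattern of $S'$ independently with probability $3/\ell$. For $y\in S'$ select $2k$ heavy lines through $y$. Each of them misses $S_0\setminus\{y\}$ with probability at most $(1-3/\ell)^\ell<1/16$. By Markov's inequality, the probability that at least $k$ of them miss it is at most $1/8$. Hence $y\in C(S_0)$ with probability at least $7/8$, and

$$\mathbb E|C(S_0)|\ge\tfrac78|S'|>\tfrac34|S'|=\lambda\,\mathbb E|S_0|.$$

So some $S_0\subseteq S$ has $|C(S_0)|>\lambda|S_0|$. It is nonempty because $C(\emptyset)=\emptyset$. By (4), $C(S)$ contains both colors. This contradiction proves the claim.

Now remove the patterns of $S$ one at a time. At each step choose a pattern that lies on fewer than $2k$ lines that are heavy for the remaining set. The list of a line consists of the last $\ell$ of its patterns in $S$ to be removed, or of all of them if there are fewer. If a line through $y$ is not heavy when $y$ is chosen, then $y$ is on its list. ∎

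### 3.4 Stage 3: Counting the Words

We now complete the proof of Theorem 4, using the colorings of Lemma 4. Let $T$ be a set of words such that $\phi(T)$ contains no repetition-free $k$-set. Split $T$ into at most $2^{|J|}$ classes according to the colors in all windows, and let $T'$ be one class.

For each $j$, the patterns in $S_j=\{w|_{W_j}:w\in T'\}$ have a common color. By Lemma 3 every center of $S_j$ also has this color. Lemma 4 therefore supplies lists for every window. We fix these lists and order each of them.

Let $w\in T'$. Call a pair $(j,v)$ with $v\in W_j$ an *exception* of $w$ if $w|_{W_j}$ is not on the list of its line in direction $v$. The word $w$ has fewer than $2k|J|$ exceptions, and each has $v-j\in P$. By (3) there is a $p\in P$ for which the set

$$Z=\{v\in V:(v-p,\,v)\text{ is an exception of }w\}$$

has at most $2^{-d}q$ elements. Note that $v-p\in J$ and $v\in W_{v-p}$ for every site $v$.

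We describe $w$ by the following data:

- the point $p$;
- for each site $v$, either a mark saying that $v\in Z$, or the position of $w|_{W_{v-p}}$ on the list of its line in direction $v$;
- the letters of $w$ on $Z$.

These data determine $w$. Indeed, every site of $W_{v-p}$ other than $v$ has the form $v'=v-p+p'$ with $p'\in P\setminus\{p\}$. Since $p$ and $p'$ have the same norm,

$$\langle p,v'\rangle-\langle p,v\rangle=\langle p,p'\rangle-\|p\|^2<0.$$

Recover the letters in order of increasing $\langle p,v\rangle$. When $v$ is reached, all other letters in $W_{v-p}$ are known, and so is the relevant line. The recorded position or letter then gives $w_v$. Recovering a configuration from an extreme point of a moving window is a familiar idea in symbolic dynamics, see e.g. Franks and Kra (2020). The sphere gives us $|P|$ extreme points to choose from.

Counting descriptions gives $|T'|\le q(\ell+1)^q|Y|^{2^{-d}q}$. Therefore

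$$\log|T|\le|J|+\log q+q\log(\ell+1)+2^{-d}q\log|Y|.$$

We have $q\log|Y|\le r\log L$, and hence $\ell+1\le17r\log L$. The two middle terms thus sum to at most $q(7+\log r)\log L$. Using (3), $q\le4^{-d}r$ and $\log r<d^2+4d+3$, we obtain

$$\log|T|\le\Big(2^{1-d}+4^{-d}(d^2+4d+10)\Big)\,r\log L.$$

The factor in parentheses tends to 0 as $r\to\infty$, independently of $L$ and $k$. This proves Theorem 4. ∎

## 4 The Hard Instances

Here we prove Theorem 2. All $o(1)$ terms refer to $\nu\to\infty$ and are uniform in the other parameters. Let $k=\lfloor\rho\rfloor+1$ and $b=\beta\mathbf 1$.

We apply Theorem 4 with an alphabet size $L'$ and a dimension $r$ that satisfies $\nu/(2\log^3\nu)\le r\le\nu$. Its hypothesis on $k$ holds for large $\nu$, because

$$k\le2\rho\le2\nu\,2^{-11\sqrt{\log\nu}}\le r\,2^{-10\sqrt{\log r}}.$$

Let $D$ be the resulting set. To each $u\in D$ we assign a column $a(u)\in\mathbb Z^m_+$ of cost 1. For each repetition-free $k$-set $K$ we add two columns of cost 0, the *sum column* $s_K=\sum_{u\in K}a(u)$ and the *complement column* $b-s_K$. We choose the map $a$ so that the following hold.

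(i) The complement columns are nonnegative, and every solution uses exactly one of them, counted with multiplicity.

(ii) If $s_K=a(u_1)+\dots+a(u_{k'})$ with all $u_i\in D$, then $k'=k$ and $u_1+\dots+u_k=\sum_{u\in K}u$.

Assume (i) and (ii). In any solution, the columns other than the complement column add up to some $s_K$. Expand each sum column into its $k$ summands and apply (ii). It follows that these columns are either a single sum column or $k$ columns $a(u)$. In the second case they are distinct, because $K$ is repetition-free.

Thus the IP satisfies the hypotheses of Lemma 2, and every repetition-free set occurs in a solution. By Theorem 4 a round deletes at most $(L')^{o(r)}$ of the columns $a(u)$. The number of rounds is therefore at least

$$(L')^{(1/\kappa-o(1))r},\tag{5}$$

where $\kappa=1$ if $L'=2$ and $\kappa=6$ otherwise. It remains to choose $r$, $L'$ and $a$.

*Case 1: $\log(\beta+1)\le\log^3\nu$.* Then $\nu/\log^3\nu\le m\le\nu$. Take $r=m-2$, $L'\in\{2,L\}$, and $a(u)=(u,1,0)$. Since $k\le k(L'-1)\le\beta$, the complement columns are nonnegative. The last row gives (i), and the other rows give (ii). The two choices of $L'$ in (5) give the two bounds of Theorem 2.

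*Case 2: $\log(\beta+1)>\log^3\nu$.* Here we pack several coordinates into each row. Let $L'=2^{\lceil\log^2\nu\rceil}$. Let $g$ be the largest integer for which $M=(kL')^g$ satisfies $18k^2M\le\beta$, and let $r=mg$. Since $k\le\nu$, we have $g\log L'=(1-o(1))\log(\beta+1)$. Hence $r\log L'=(1-o(1))\nu$, and $r$ lies in the required range.

Let $\psi:\mathbb Z^r\to\mathbb Z^m$ be the linear map that reads each block of $g$ coordinates as a number in base $kL'$. A sum of at most $k$ vectors of $D$ has entries below $kL'$. So $\psi$ is injective on such sums, and their images have entries below $M$. Define

$$B=\lfloor\beta/(3k)\rfloor+1,\qquad a(u)=B\mathbf 1+\psi(u).$$

Then $B>6kM$ and $3kB>\beta$. Since $B+M\le\beta/(3k)+2M$, we also have

$$(3k-1)(B+M)<\beta-\frac{\beta}{3k}+6kM\le\beta.$$

A sum of $k'$ columns $a(u)$ has entries between $k'B$ and $k'(B+M)$, so it never equals $b$. Every solution therefore uses a complement column. The entries of $s_K$ are at most $k(B+M)<\beta/2$, so no solution uses two. This proves (i).

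The entries of $s_K$ lie in $[kB,\,kB+M)$. We have $(k-1)(B+M)<kB$ and $(k+1)B>kB+M$, which forces $k'=k$ in (ii). The injectivity of $\psi$ gives the rest of (ii).

By (5), at least $2^{(1/6-o(1))\nu}$ rounds are needed. Since $2^\nu\ge L^m$ and $\nu>m\log^3\nu$, both bounds of Theorem 2 follow. ∎

Table 1 collects the results. The hard instances have exponentially many columns in $m$. This is unavoidable, since one round per column always suffices. The upper bounds assert that the functions exist and say nothing about the time needed to compute them.

| range | number of rounds $t(m,\beta,\rho)$ |
|---|---|
| $\rho\ge\nu$ | $1$ |
| $\rho\ge\beta$ | at most $m$ |
| $\beta=1$ | $m/\lfloor\rho\rfloor$, up to an additive 1 |
| $\beta/2\le\rho<\beta$ † | $2^{(1+o(1))m}$ |
| $\rho<\beta$ † | between $L^{(1/6-o(1))m}$ and $L^m+m-1$ |

Table 1: Summary of the bounds. Rows marked † assume $\nu\to\infty$ and $\rho\le\nu\,2^{-11\sqrt{\log\nu}}$.

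Two gaps remain. For $L\ge3$ we have not determined the constant in the exponent. We also have no matching bounds for margins $\rho<\beta$ between $\nu\,2^{-11\sqrt{\log\nu}}$ and $\nu$.
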